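\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\HA}{\texttt{HyperAgent}}

\title{Q-Star Meets Gaussian Comparison:\\ A Short Regret Proof for HyperAgent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
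\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Xu, Han and Luo that tabular HyperAgent has Bayesian regret $\tilde O(H^2\sqrt{SAK})$ with an index of logarithmic dimension. The proof treats the agent's planned value as a maximum of affine functions of its noise, one for each deterministic policy. Two policies use at most two actions at any state, so pairwise near-orthogonality of the noise directions is enough for optimism. Sequential random projection, the Gaussian--Dirichlet dominance theorem, and bounds on the size of the randomized value function are no longer needed. The resulting bound has a smaller constant and one logarithmic factor fewer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomized least-squares value iteration (RLSVI) explores by perturbing its data anew in every episode \citep{osband2019}. \HA{} \citep{li2024} perturbs each observation only once, with a random vector in $\R^M$, and afterwards redraws only $M$-dimensional indices. The main theorem of \citet[Theorem~4.2]{li2024} says that little is lost: in a tabular problem with $S$ states per stage, $A$ actions, horizon $H$ and $K$ episodes, $M=O(\log(SAHK))$ suffices for Bayesian regret $\tilde O(H^2\sqrt{SAK})$.

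The algorithm is a few lines long, but its analysis is spread over several papers. It uses a martingale Johnson--Lindenstrauss theorem \citep{liprob}, a Gaussian--Dirichlet dominance theorem \citep{osband2017,osband2019}, and the regret analysis of RLSVI \citep[Section~6]{osband2019}. This leads to the question of the present paper:
\begin{center}
\emph{Can the guarantee for \HA{} be proved from scratch in a few pages?}
\end{center}

\subsection{Key Contributions}

We give such a proof, for the same algorithm, prior and noise level. Table~\ref{tab:compare} sets it beside the original.
\begin{itemize}[leftmargin=*]
\item \emph{Simplicity.} All steps are proved here from Dirichlet conjugacy, Jensen's inequality and elementary Gaussian calculations. The one named theorem we rely on is the Sudakov--Fernique inequality, and its short proof is included.
\item \emph{Correlated actions.} In \HA{} all actions at a state share one index, so their noises are dependent. The original analysis controls marginal variances and then appeals to an RLSVI argument written for independent noise. Our comparison treats the joint law directly.
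\item \emph{Full guarantee.} For noise level $\sigma=\sqrt6H$, prior value $\mu_0\equiv H$ and prior mass $\beta\ge3$, we obtain
\[
\Regret(K)\le 8H^2\sqrt{\beta SAK\log_+(1+SAHK)},
\]
where $\log_+x=\max(1,\log x)$. The original bound has the constant $18$ and a further factor $\log_+(1+K/(SA))$. Theorem~\ref{thm:main} also covers all larger $\sigma$ and $\mu_0$, with a bound linear in them. The original statement shows no dependence on these two parameters, but some dependence is necessary (Remark~\ref{rem:range}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.39\linewidth}p{0.34\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{li2024} and its references} & \textbf{This paper}\\
\midrule
Adaptive perturbations & Stopped process, self-normalized bound, method of mixtures & Union bound over visit counts\\[2pt]
Dirichlet vs.\ Gaussian & Reduction to Beta laws and a Beta--Gaussian comparison & A martingale with bounded increments\\[2pt]
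Optimism & Stochastic order carried through each Bellman update & One comparison over policies\\[2pt]
On-policy error & Bellman errors and a sup-norm bound on the randomized values & An entrywise inequality between two kernels\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

The closest works are \citet{li2024} and \citet{osband2019}; we know of no other proof of the \HA{} theorem. We keep their division of regret into an optimism term and an on-policy term. \citet{russo2019} analyzes RLSVI as planning in an empirical model with perturbed rewards, where the value of each policy is affine in the noise, and we adopt that viewpoint. His guarantee is frequentist and requires more noise. For exact posterior sampling, \citet{goo2026} obtain the minimax leading rate. They use the equality in law of the sampled and true models, which \HA{} does not provide.

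\paragraph{Sources of the tools.}
Drawing perturbations in advance and indexing them by visit counts is the reward-stack model of bandit theory \citep[Section~4.6]{lattimore2020}. \citet{lu2017} applied it to ensemble sampling, with a union bound over counts; their erratum concerns a different step. Our concentration estimate is of Hanson--Wright type; see \citet{lijl} for its use with spherical vectors. \citet{elder2016} proved that Beta laws are sub-Gaussian by following the posterior mean along future samples. We use his martingale for general convex functions. Comparing bounded variables with signs, and signs with Gaussians, is classical \citep{hoeffding1963,ledoux1991}, and a general form of the sequential replacement step appears in \citet[Theorem~19]{davis2026}. The Sudakov--Fernique inequality with nonzero means is due to \citet{vitale2000}, and we reproduce the proof of \citet{chatterjee2005}. Evaluating a policy in the posterior-mean model is also standard; see, e.g., \citet{hao2022}. Our contribution is to reduce the theorem to these elementary tools.

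\section{Reinforcement Learning \& Hypermodel}
\label{sec:setting}

We work under the two assumptions of \citet{li2024}, making explicit the reward normalization used in their analysis.

\begin{assumption}[Finite horizon]
\label{as:mdp}
The state space $\cS$ is a disjoint union of layers $\cS_0,\dots,\cS_{H-1}$ with $S$ states each, followed by a layer $\cS_H$ consisting of a terminal state. The action set $\cA$ has $A$ elements. Each episode starts from an independent draw from a known law $\rho$ on $\cS_0$. Action $a$ at $s\in\cS_t$ leads to a state $s'\in\cS_{t+1}$ with law $P_{sa}$ and earns a known reward $r_{sa}(s')\in[0,1]$.
\end{assumption}

\begin{assumption}[Dirichlet prior]
\label{as:prior}
The rows $P_{sa}\sim\operatorname{Dirichlet}(\alpha_{sa})$ are independent, and each $\alpha_{sa}$ has total mass $\beta$.
\end{assumption}

A policy is a map $\pi:\cS\to\cA$. Its value under $P$ is $V^\pi$, and $V^\star,Q^\star$ are the optimal value functions. All value functions vanish at the terminal state. If episode $k$ follows $\pi_k$ and visits $(S_{k,t},A_{k,t})_{t=0}^{H-1}$, the Bayesian regret is
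\[
\Regret(K)=\E\sum_{k=1}^K\bigl(V^\star(S_{k,0})-V^{\pi_k}(S_{k,0})\bigr).
\]

\subsection{Hypermodel}

A hypermodel turns a random index $\xi\in\R^M$ into a value estimate. In the tabular case the estimate at $(s,a)$ is affine in $\xi$. Its slope $\tilde m_{sa}\in\R^M$ is learned incrementally and represents the uncertainty about that pair.

\section{Algorithm design}
\label{sec:alg}

We recall tabular \HA{} in the closed form of \citet[Section~4]{li2024}. Its parameters are the dimension $M$, the noise level $\sigma$, the prior scale $\sigma_0=\sigma/\sqrt\beta$, and prior values $\mu_{0,sa}$. Let $N_{k,sa}$ count the visits to $(s,a)$ before episode $k$, and put
\[
n_{k,sa}=\beta+N_{k,sa},\qquad
p_{k,sa}(s')=\frac{\#\{\text{transitions $(s,a)\to s'$ before episode $k$}\}}{n_{k,sa}} .
\]
For each pair the agent draws a vector $\z_{sa,0}$ at the start and a vector $\z_{sa,j}$ at the $j$th visit. These vectors are independent and uniform on the unit sphere of $\R^M$. A running sum gives
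\begin{equation}
\label{eq:m}
\tilde m_{k,sa}=\frac{\sigma\,y_{sa}(N_{k,sa})}{\sqrt{n_{k,sa}}},
\qquad\text{where}\quad
y_{sa}(j)=\frac{\sqrt\beta\,\z_{sa,0}+\z_{sa,1}+\dots+\z_{sa,j}}{\sqrt{\beta+j}} .
\end{equation}
In episode $k$ the agent draws an independent index $\xi_k(s)\sim N(0,I_M)$ for each state and sets $w_{k,sa}=\tilde m_{k,sa}^\top\xi_k(s)$. It solves
\begin{equation}
\label{eq:alg}
V_k(s)=\max_{a}\Bigl\{\frac{\beta\mu_{0,sa}}{n_{k,sa}}+p_{k,sa}^\top(r_{sa}+V_k)+w_{k,sa}\Bigr\}
\end{equation}
backwards through the layers, and follows a policy $\pi_k$ attaining the maxima.

\section{Theoretical insights and analysis}
\label{sec:analysis}

This section states the three steps of the argument and the theorem. Their proofs are in Appendix~\ref{app}. Throughout, $\sigma\ge\sqrt6H$ and $\min_{s,a}\mu_{0,sa}\ge H$.

\paragraph{Perturbation array.}
For the analysis, draw the whole array $(\z_{sa,j})$ before the first episode, independently of $P$ and of the indices. Each step reads an unused entry whose position is determined by the past, so the law of the interaction is unchanged. Adaptivity now only selects which of the vectors $y_{sa}(0),\dots,y_{sa}(K-1)$ is in use, and we can control all of them at once.

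\begin{lemma}[Near-orthonormality]
\label{lem:array}
Let $0<\varepsilon\le1$. With probability at least $1-4SHA^2K^2e^{-M\varepsilon^2/8}$,
\begin{equation}
\label{eq:good}
\bigl|\|y_{sa}(i)\|^2-1\bigr|\le\varepsilon
\qquad\text{and}\qquad
\bigl|y_{sa}(i)^\top y_{sa'}(j)\bigr|\le\varepsilon\quad(a'\ne a)
\end{equation}
hold for all $(s,a)$ and all $0\le i,j<K$.
\end{lemma}

The first inequality is the posterior approximation property of \citet[Lemma~4.1]{li2024}. The second supplies information that norms cannot: if all the slopes at a state were equal, that state's index would have no effect on the action chosen there.

\paragraph{History.}
Call an array \emph{good} if it satisfies \eqref{eq:good} with $\varepsilon=1/3$. Let $\cF_k$ be generated by the whole array and by the observations and indices of episodes $1,\dots,k-1$, and write $\E_k=\E[\,\cdot\mid\cF_k]$. We fix $k$ and drop it from $n,p,w$. The array and the indices are independent of $P$, so conjugacy applies as usual. Given $\cF_k$, the rows of $P$ are independent of each other and of $\xi_k$, and $P_{sa}$ is Dirichlet with total mass $n_{sa}$ and mean
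\begin{equation}
\label{eq:mean}
\bar P_{sa}=p_{sa}+\alpha_{sa}/n_{sa}\ \ge\ p_{sa}\ \ge\ 0\qquad\text{(entrywise).}
\end{equation}

\paragraph{Value as a function of the noise.}
For $u\in\R^{\cS\times\cA}$, let $W^u$ solve \eqref{eq:alg} with $u$ in place of $w$, and let $\Phi(u)=\sum_s\rho(s)W^u(s)$. Thus $V_k=W^w$. Since $p\ge0$, replacing the maxima in \eqref{eq:alg} by a fixed policy can only lower the solution, and a greedy policy gives equality. Unrolling the recursion for each policy yields
\begin{equation}
\label{eq:phi}
\Phi(u)=\max_\pi\,\bigl(c_\pi+d_\pi^\top u\bigr),
\qquad d_\pi(s,a)=0\ \text{ unless } a=\pi(s),
\end{equation}
with $\cF_k$-measurable coefficients $c_\pi,d_\pi$. In particular, $\Phi$ is convex and Lipschitz.

\paragraph{Understanding \eqref{eq:phi}.}
The true optimal value is at most $\Phi(\eta)$, where $\eta$ is a vector of posterior errors. Convexity lets us replace $\eta$ by independent Gaussians. To compare those with $w$, the Sudakov--Fernique inequality requires variances only in the directions $d_\pi-d_{\pi'}$. These directions involve at most two actions per state. The pairwise estimates \eqref{eq:good} therefore suffice, even when $A$ is much larger than $M$.

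\begin{proposition}[Optimism]
\label{prop:opt}
If the array is good, then $\E_kV^\star(S_{k,0})\le\E_k\Phi(w)$ for every $k\le K$.
\end{proposition}

The cost of optimism is controlled by \eqref{eq:mean}. The kernel used for planning is dominated by the kernel that, under the posterior, generates the next trajectory.

\begin{proposition}[On-policy error]
\label{prop:err}
Let $b_k(s,a)=\beta\mu_{0,sa}/n_{sa}+\max(w_{sa},0)$. Then
\[
\E_k\Phi(w)\le\E_k\Bigl[V^{\pi_k}(S_{k,0})+\sum_{t=0}^{H-1}b_k(S_{k,t},A_{k,t})\Bigr].
\]
\end{proposition}

\paragraph{Regret bound.}
Combining the propositions and summing over episodes gives the theorem.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:mdp} and~\ref{as:prior} hold with $\beta\ge1$, and let $K\ge1$. Run tabular \HA{} with
\[
M\ge216\log(2SAHK),\qquad \sigma\ge\sqrt6H,\qquad \sigma^2/\sigma_0^2=\beta,\qquad \min_{s,a}\mu_{0,sa}\ge H .
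\]
Then, with $\mu_{\max}=\max_{s,a}\mu_{0,sa}$,
\begin{equation}
\label{eq:main}
\Regret(K)\le 2H\sqrt{SAK}\,\Bigl(\sqrt\beta\,\mu_{\max}+\sigma\sqrt{\tfrac83\log(1+SAHK)}\Bigr)+1 .
\end{equation}
In particular, if $\beta\ge3$ and $\kappa=\max\{\sigma/(\sqrt6H),\,\mu_{\max}/H\}$, then
\begin{equation}
\label{eq:cor}
\Regret(K)\le 8\kappa H^2\sqrt{\beta SAK\log_+(1+SAHK)} .
\end{equation}
The computation per step, averaged over an episode, is $O(S^2A+SAM)$.
\end{theorem}

\begin{remark}
\label{rem:range}
The bound stated by \citet{li2024} is
\[
18H^2\sqrt{\beta SAK\log_+(1+SAHK)}\;\log_+\bigl(1+K/(SA)\bigr).
\]
It follows from \eqref{eq:cor} whenever $\kappa\le2$. Their prescribed noise level $\sigma^2=6H^2$, with $\mu_0\equiv H$, has $\kappa=1$.

Their statement places only lower bounds on $\sigma$ and $\mu_0$, but it cannot hold uniformly in either. Take $H=S=1$ and two actions with rewards $1$ and $0$, and fix $K$ and $M\ge2$. As the prior value of the second action tends to infinity, the regret tends to $K$. As $\sigma\to\infty$ with $\mu_0$ fixed, the actions converge almost surely to those of an agent that maximizes the noise alone. By symmetry the regret then tends to $K/2$. Both limits exceed the displayed bound for large $K$.
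\end{remark}

\section{Conclusion and future directions}

The regret analysis of tabular \HA{} needs only one property of the perturbations, the pairwise near-orthonormality \eqref{eq:good}. Any deterministic array with that property gives the same guarantee. Like the original analysis, ours assumes indices that are independent across states, and it does not cover the variant with one index for the whole episode. Visit counts are also specific to the tabular case. With general features the perturbations receive adaptively chosen real weights, which is the setting of \citet{liprob}. It would be interesting to extend the comparison over policies to either situation.

\appendix

\section{Theoretical analysis of \HA}
\label{app}

\subsection{Posterior approximation}

\begin{proof}[Proof of Lemma~\ref{lem:array}]
Relabel the vectors entering $y_{sa}(i)$ and $y_{sa'}(j)$ as $(\z_l)$. Then $y_{sa}(i)=\sum_lx_l\z_l$ and $y_{sa'}(j)=\sum_lx'_l\z_l$ for deterministic unit vectors $x,x'$ with disjoint supports. So each quantity in \eqref{eq:good} has the form
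\[
X=\sum_{l,l'}B_{ll'}\,\z_l^\top\z_{l'},
\]
where $B$ is symmetric with zero diagonal and $\|B\|_F\le1$. Indeed, $B$ is either $xx^\top$ with its diagonal erased, or $(xx'^\top+x'x^\top)/2$. Its eigenvalues satisfy $\sum_l\nu_l=0$ and $\sum_l\nu_l^2\le1$.

Write $\z_l=g_l/\|g_l\|$ with independent $g_l\sim N(0,I_M)$, and let $\chi$ have the law of $\|g_l\|$. Lengths are independent of directions and $B$ has zero diagonal, so
\[
(\E\chi)^2X=\E\Bigl[\sum_{l,l'}B_{ll'}\,g_l^\top g_{l'}\Bigm|(\z_l)\Bigr].
\]
The inner sum splits over the $M$ coordinates into independent Gaussian quadratic forms. For $|\theta|\le1/4$, Jensen's inequality gives
\[
\E e^{\theta(\E\chi)^2X}\le\prod_l(1-2\theta\nu_l)^{-M/2}\le e^{2M\theta^2},
\]
where we used $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Also $(\E\chi)^2\ge M-2$, because $\Var\chi\le\E(\chi-\sqrt M)^2\le\E(\chi^2-M)^2/M=2$. Markov's inequality with $\theta=\pm\varepsilon/4$ now yields
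\[
\mathbb P(|X|>\varepsilon)\le2e^{-(M-2)\varepsilon^2/4+M\varepsilon^2/8}\le4e^{-M\varepsilon^2/8}.
\]
Take a union bound over the at most $SHA^2K^2$ quantities in \eqref{eq:good}.
\end{proof}

\subsection{Two classical comparison tools}

\begin{lemma}[Bounded martingale differences]
\label{lem:mart}
Suppose that $\E[X_i\mid X_1,\dots,X_{i-1}]=0$ and $|X_i|\le\ell_i$ for $i\le m$, where the $\ell_i>0$ are constants. Let $g_1,\dots,g_m$ be independent standard normals, and let $\tau=1/\E|g_1|=1.253\ldots<\sqrt2$. For every convex Lipschitz $f:\R^m\to\R$,
\[
\E f(X_1,\dots,X_m)\le\E f(\tau\ell_1g_1,\dots,\tau\ell_mg_m).
\]
\end{lemma}

\begin{proof}
Take the $g_i$ independent of the $X_i$, and put $\zeta_i=\operatorname{sign}g_i$. By convexity,
\[
f(\dots,X_m)\le\frac{1+X_m/\ell_m}{2}f(\dots,\ell_m)+\frac{1-X_m/\ell_m}{2}f(\dots,-\ell_m).
\]
Conditioning on $X_1,\dots,X_{m-1}$ shows that replacing $X_m$ by $\ell_m\zeta_m$ cannot decrease $\E f$. The average over $\zeta_m$ is convex in the remaining variables, so we may replace $X_{m-1},\dots,X_1$ in turn. Finally, $\zeta_i=\E[\tau g_i\mid\zeta_1,\dots,\zeta_m]$, and Jensen's inequality finishes the proof.
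\end{proof}

\begin{lemma}[Sudakov--Fernique; \citealp{vitale2000,chatterjee2005}]
\label{lem:sf}
Let $X,Y$ be centered Gaussian vectors in $\R^m$ with $D_{ij}:=\Var(Y_i-Y_j)-\Var(X_i-X_j)\ge0$ for all $i,j$. Then $\E\max_i(c_i+X_i)\le\E\max_i(c_i+Y_i)$ for every $c\in\R^m$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let $F(x)=\lambda^{-1}\log\sum_i\exp(\lambda(c_i+x_i))$. Its gradient $q$ is a probability vector, and its Hessian is $\frac\lambda2\sum_{i,j}q_iq_j(e_i-e_j)(e_i-e_j)^\top$. With $X$ and $Y$ independent, Gaussian integration by parts gives
\[
\frac{d}{dt}\,\E F\bigl(\sqrt{1-t}\,X+\sqrt t\,Y\bigr)=\frac\lambda4\sum_{i,j}D_{ij}\,\E[q_iq_j]\ge0\qquad(0<t<1).
\]
Hence $\E F(X)\le\E F(Y)$. As $\lambda\to\infty$, $F(x)$ tends uniformly to $\max_i(c_i+x_i)$.
\end{proof}

\subsection{Bayesian analysis}

In this subsection all distributions are conditional on $\cF_k$.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
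\textbf{Step 1: The true model as a perturbation.}
Let $v_{sa}=r_{sa}+V^\star$, a vector on the next layer with entries in $[0,H]$, and let $\eta_{sa}=(P_{sa}-\bar P_{sa})^\top v_{sa}$. Since $\alpha_{sa}^\top v_{sa}\le\beta H\le\beta\mu_{0,sa}$, equation \eqref{eq:mean} gives
\[
Q^\star(s,a)=P_{sa}^\top v_{sa}\le\frac{\beta\mu_{0,sa}}{n_{sa}}+p_{sa}^\top(r_{sa}+V^\star)+\eta_{sa}.
\]
By backward induction $V^\star\le W^\eta$, so $\E_kV^\star(S_{k,0})\le\E_k\Phi(\eta)$.

\medskip\noindent
\textbf{Step 2: From posterior errors to independent Gaussians.}
Given $P$, draw for each pair $e=(s,a)$ auxiliary states $s_{e,1},s_{e,2},\ldots$ from $P_e$, all independently. Define
\[
Y_{e,j}=\frac{n_e\bar P_e^\top v_e+\sum_{i\le j}v_e(s_{e,i})}{n_e+j},
\qquad
X_{e,j}=Y_{e,j}-Y_{e,j-1}=\frac{v_e(s_{e,j})-Y_{e,j-1}}{n_e+j}.
\]
Then $|X_{e,j}|\le H/(n_e+j)$. The sums $\eta^J_e=\sum_{j=1}^JX_{e,j}=Y_{e,J}-Y_{e,0}$ lie in $[-H,H]$, and by the law of large numbers they converge almost surely to $\eta_e$.

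Fix $J$. List the variables $X_{e,j}$, $j\le J$, pair by pair, with later layers first and with $j$ increasing within each pair. This list is a martingale difference sequence. To see this, condition on the rows and draws of all pairs other than $e$, and on the first $j-1$ draws of $e$. Each $v_{e'}$ depends only on rows in layers strictly after that of $e'$. The conditioning therefore fixes $v_e$ and every variable listed before $X_{e,j}$. By Dirichlet conjugacy the conditional mean of $v_e(s_{e,j})$ is $Y_{e,j-1}$, so that of $X_{e,j}$ is zero.

Since $\Phi(\eta^J)$ is a convex Lipschitz function of the list, Lemma~\ref{lem:mart} gives $\E_k\Phi(\eta^J)\le\E_k\Phi(G)$. Here the coordinates $G_e$ are independent centered Gaussians with
\[
\Var G_e=\sum_{j=1}^J\frac{\tau^2H^2}{(n_e+j)^2}\le\frac{2H^2}{n_e}\le\frac{\sigma^2}{3n_e}.
\]

\medskip\noindent
\textbf{Step 3: From independent Gaussians to index noise.}
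Write $y_{sa}=y_{sa}(N_{k,sa})$. As the array is good, for $a\ne a'$ and real $x,x'$,
\[
\|xy_{sa}+x'y_{sa'}\|^2\ge\tfrac23(x^2+x'^2)-\tfrac23|xx'|\ge\tfrac13(x^2+x'^2).
\]
For any two policies, $h=d_\pi-d_{\pi'}$ has at most two nonzero entries at each state. The indices are independent across states, so
\[
\Var(h^\top w)=\sigma^2\sum_s\Bigl\|\sum_a\frac{h_{sa}}{\sqrt{n_{sa}}}\,y_{sa}\Bigr\|^2
\ge\sum_{s,a}\frac{\sigma^2h_{sa}^2}{3n_{sa}}\ge\Var(h^\top G).
\]
By \eqref{eq:phi} and Lemma~\ref{lem:sf}, $\E_k\Phi(G)\le\E_k\Phi(w)$. Thus $\E_k\Phi(\eta^J)\le\E_k\Phi(w)$ for every $J$, and bounded convergence gives $\E_k\Phi(\eta)\le\E_k\Phi(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:err}]
Condition also on $\xi_k$, which fixes $\pi_k$ and $b_k$. Let $U\ge0$ be the value of $\pi_k$ in the model with kernel $\bar P$ and rewards $r+b_k$. Then $V_k\le U$ by backward induction: for $a=\pi_k(s)$, equations \eqref{eq:alg} and \eqref{eq:mean} give
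\[
V_k(s)\le b_k(s,a)+p_{sa}^\top(r_{sa}+U)\le b_k(s,a)+\bar P_{sa}^\top(r_{sa}+U)=U(s).
\]
The probability of a trajectory given $P$ and its initial state is a product of entries from distinct, hence independent, rows. Averaging over $P$ shows that episode $k$ has the law of $\pi_k$ run under $\bar P$. Therefore
\[
\Phi(w)\le\sum_s\rho(s)U(s)=\E\Bigl[V^{\pi_k}(S_{k,0})+\sum_{t=0}^{H-1}b_k(S_{k,t},A_{k,t})\Bigm|\cF_k,\xi_k\Bigr].
\]
Now average over $\xi_k$.
\end{proof}

\subsection{Provable efficiency and scalability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:array}, the array fails to be good with probability at most $4SHA^2K^2(2SAHK)^{-3}\le1/(HK)$. Such arrays contribute at most $1$ to the regret. Condition from now on on a good array, and let
\[
Z=\max\Bigl\{0,\ \max_{k\le K,\,s,\,a}y_{sa}(N_{k,sa})^\top\xi_k(s)\Bigr\}.
\]
Each of these $SAHK$ inner products is, given the corresponding $\cF_k$, a centered Gaussian with variance at most $4/3$. Hence $e^{\lambda\E Z}\le\E e^{\lambda Z}\le(1+SAHK)e^{2\lambda^2/3}$ for $\lambda>0$. Optimizing $\lambda$ gives
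\[
\E Z\le\sqrt{\tfrac83\log(1+SAHK)}.
\]
Since $\beta\le n_{k,sa}$, we have $b_k(s,a)\le(\sqrt\beta\,\mu_{\max}+\sigma Z)/\sqrt{n_{k,sa}}$. There are $SAH$ pairs and $HK$ visits, and no pair is visited twice in an episode. So on every sample path, by $\beta\ge1$ and Cauchy--Schwarz,
\[
\sum_{k,t}n_{k,S_{k,t}A_{k,t}}^{-1/2}
=\sum_{s,a}\ \sum_{0\le j<N_{K+1,sa}}(\beta+j)^{-1/2}
\le2\sum_{s,a}\sqrt{N_{K+1,sa}}\le2H\sqrt{SAK}.
\]
By Propositions~\ref{prop:opt} and~\ref{prop:err}, the regret given the array is at most
\[
\E\sum_{k,t}b_k(S_{k,t},A_{k,t})\le2H\sqrt{SAK}\,\bigl(\sqrt\beta\,\mu_{\max}+\sigma\,\E Z\bigr).
\]
This proves \eqref{eq:main}. For $\beta\ge3$, the three terms of \eqref{eq:main} are at most $2$, $8/\sqrt3$ and $1/\sqrt3$ times $\kappa H^2\sqrt{\beta SAK\log_+(1+SAHK)}$. Since $2+9/\sqrt3<8$, we obtain \eqref{eq:cor}.

Finally, recording a transition and updating the running sum in \eqref{eq:m} cost $O(M)$. Drawing the indices and solving \eqref{eq:alg} cost $O(S+M)$ for each of the $SAH$ pairs, once every $H$ steps. The cost per step is $O(S^2A+SAM)$.
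\end{proof}

\end{document}
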